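# Worst-Case Convergence Rates of Distributed Inertial Algorithms for Resource Allocation With Agentwise Polyak-Łojasiewicz Costs

Claude

*Autonomous unpublished manuscript*

***Abstract*— In this article, we study how much inertial acceleration survives in the scalar resource allocation problem (RAP) without convexity. Each local cost is $l$-smooth and, net of the optimal price, satisfies the Polyak-Łojasiewicz (PL) inequality with constant $\mu$. Let $\kappa=l/\mu$. We count time in units of the step size, keep the network condition number bounded, and allow any number of agents. First, we treat the grid-connected mode, in which some agents have linear costs. For the fixed inertial dynamics of Zhao, Liao and He, we determine the order of the worst-case settling time at every friction. At the best friction it is $\Theta(\kappa^{2/3})$ per digit of accuracy. Then, we show that a randomized discretization needs only $O(\kappa^{3/5})$ iterations per digit of expected error. Earlier analyses give $\kappa^{3/4}$ for unique minimizers and $\kappa$ otherwise. Finally, we treat the islanded mode, in which every net cost has a unique minimizer. There the best friction gives order $\kappa^{3/4}$ for a small fixed accuracy, up to a logarithmic factor. In neither mode does any constant friction recover the strongly convex order $\kappa^{1/2}$.**

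***Index Terms*—Distributed inertial algorithms, nonconvex resource allocation, Polyak-Łojasiewicz condition, worst-case convergence rate.**

## I. Introduction

In a resource allocation problem (RAP), agents share a fixed demand so as to minimize the sum of their costs. Distributed algorithms for RAP are usually analyzed for convex costs. A generator's marginal cost, however, may rise and fall with its output. It is therefore useful to know which benefits of inertia depend on convexity.

### A. Literature Review

For continuous time algorithms: Zhao, Liao and He [1] eliminated the demand constraint by writing $x=Lz+x_0$, where $L$ is the graph Laplacian. Building on [2], they obtained the distributed fixed inertial continuous time algorithm (DFICA). For strongly convex costs its time scale is $\kappa^{1/2}$ steps. For general smooth PL functions [3], Apidopoulos et al. [4] proved a heavy-ball rate corresponding to $\kappa$ steps. Kassing and Weissmann [5] obtained accelerated local rates under additional smoothness. Hermant [6] obtained global rates under an aiming condition, through strong quasar-convexity. Applied to each coordinate, [6, Lemma 4.3] leads to $\kappa^{3/4}$ steps for scalar PL costs with unique minimizers. This is the closest earlier result.

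For discrete time algorithms: A discretization of DFICA, called DFIDA, was given in [1]. Yue et al. [7] showed that deterministic first-order methods need order $\kappa$ gradient evaluations on general PL functions. Hinder et al. [8] studied acceleration under quasar-convexity. The continuized method of Even et al. [9], which takes gradient steps at random times, was extended to nonconvex problems in [6], [10], [11].

### B. Motivations

It is suggested in [1] that the fixed inertial results extend to some nonconvex problems through the PL condition. The lower bound in [7] does not decide this, because RAP has additional structure: its cost is a sum of functions of one variable. We therefore ask the following question.

*If the strong convexity of each agent's cost is replaced by a PL inequality for that agent, how fast is DFICA, and which friction should it use?*

### C. Statement of Contributions

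**TABLE I. Number of Steps for a Small Fixed Accuracy, With Bounded Network Condition Number and Tuned Friction**

| Algorithm | Costs | Steps |
|---|---|---|
| DFICA, DFIDA [1] | Strongly convex | $O(\kappa^{1/2})$ |
| Heavy-ball flow [4] | General PL | $O(\kappa)$ |
| Momentum methods [6], [10] | Agentwise PL, unique minimizers | $\tilde O(\kappa^{3/4})$ |
| DFICA (Theorems 1, 2) | Agentwise PL, grid-connected | $\Theta(\kappa^{2/3})$ |
| DRIDA (Theorem 3) | Agentwise PL, grid-connected | $O(\kappa^{3/5})$, expected error |
| DFICA (Theorems 4, 5) | Agentwise PL, islanded | $\tilde\Theta(\kappa^{3/4})$ |

A tilde hides a factor $\log\kappa$. The lower bounds allow any number of agents.

Our contributions are as follows (see Table I).

- In the grid-connected mode, we prove a PL inequality for gradients averaged along a path. It gives DFICA the exponent $2/3$, and an exact construction shows that the bound is attained at every friction.
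- In the same mode, a distributed randomized inertial discrete time algorithm (DRIDA) achieves the exponent $3/5$.
- In the islanded mode, we prove that the exponent $3/4$ cannot be improved for DFICA, even on complete graphs. Here the upper bound adapts a known argument, and the lower bound is new.

Section II states the problem. Sections III and IV treat the two modes. Section V constructs the worst-case examples, and Section VI concludes.

*Notations:* $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_\infty$ is the largest absolute row sum of a matrix, and $\xi_+=\max\{\xi,0\}$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. We write $\mathcal Dy=\ddot y+\theta\dot y$.

## II. Resource Allocation Problem and Its Reformulation

### A. Graph and Problem

Let $L$ be the Laplacian of a weighted undirected graph on $n$ agents. Its second smallest eigenvalue is $\lambda_2$ and its largest is $\varpi$. Consider
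$$\min\ \sum_{i=1}^n \mathrm f_i(x_i)\quad\text{s.t.}\quad\sum_{i=1}^n x_i=\sum_{i=1}^n d_i,\qquad x_i\in\mathbb R. \tag{1}$$

*Assumption 1:* The graph is connected.

*Assumption 2:* Each $\mathrm f_i'$ is $l$-Lipschitz. There are a feasible $x^*$, a price $\Upsilon^*$ and $\mu\in(0,l]$ such that the net costs
$$h_i(\xi)=\mathrm f_i(\xi)-\mathrm f_i(x_i^*)-\Upsilon^*(\xi-x_i^*)$$
and their derivatives $g_i=h_i'$ satisfy
$$0\le 2\mu h_i(\xi)\le g_i(\xi)^2\qquad\text{for all }\xi\in\mathbb R. \tag{2}$$

The point $x^*$ is then optimal. Smooth $\mu$-strongly convex costs satisfy Assumption 2. So do rippled net costs such as $\xi^2+3\sin^2\xi$, for suitable constants [3]. We consider two alternative modes.

*Assumption 3 (grid-connected):* There is a nonempty proper subset $\mathcal S$ of *grid agents* with $h_i\equiv0$. We set
$$\sigma=\min\{\|Lu\|:\ \|u\|=1,\ u_i=0\text{ for }i\in\mathcal S\}.$$

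*Assumption 4 (islanded):* Each $h_i$ vanishes only at $x_i^*$. We set $\sigma=\lambda_2$.

A grid agent buys or sells any amount at the price $\Upsilon^*$. In both modes $0<\sigma\le\varpi$. We write
$$\kappa=l/\mu,\qquad\chi=\varpi/\sigma,\qquad\hat\mu=\mu\sigma^2,\qquad\hat l=l\varpi^2,$$
and call $\chi$ the network condition number. One *step* of continuous time is $\hat l^{-1/2}$.

### B. Reformulation and Gradient Properties

As in [1], take a feasible $x_0$ and put $x=Lz+x_0$. Every such $x$ is feasible, and its optimality gap is
$$F(z)=\sum_{i=1}^n h_i(x_i),\qquad \nabla F(z)=Lg(x)=L\nabla\mathrm f(x).$$
Thus the agents need not know $\Upsilon^*$. The function $F$ is nonnegative and $\hat l$-smooth, so $\|\nabla F\|^2\le2\hat lF$.

The first lemma uses the fact that the local variables are scalar.

*Lemma 1:* Suppose Assumptions 1–3 hold. Let $z(\cdot)$ be a continuous, piecewise $C^1$ path on a compact interval $J$. Let $\bar G$ be the average of $\nabla F(z(\cdot))$ under any probability measure on $J$. Then
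$$\max_{t\in J}F(z(t))\le\frac{\|\bar G\|^2}{2\hat\mu}+\chi\int_J\|\nabla F(z)\|\,\|\dot z\|\,dt. \tag{3}$$

*Proof:* Let $\bar g$ be the corresponding average of $g(x(\cdot))$, so that $\bar G=L\bar g$. By the intermediate value theorem, each agent has its own time $t_i\in J$ with $g_i(x_i(t_i))=\bar g_i$. By (2), for every $t\in J$,
$$h_i(x_i(t))\le\frac{\bar g_i^2}{2\mu}+\int_J|g_i(x_i)|\,|\dot x_i|.$$
Sum over $i$ and apply the Cauchy–Schwarz inequality. Since $g$ and $\bar g$ vanish on $\mathcal S$, we have $\sigma\|\bar g\|\le\|\bar G\|$ and $\sigma\|g\|\le\|\nabla F\|$. Finally, $\|\dot x\|\le\varpi\|\dot z\|$. □

The next lemma is the coordinatewise form of [6, Lemma 4.3].

*Lemma 2:* Suppose Assumptions 1, 2 and 4 hold. Let $u\perp\mathbf 1$ solve $Lu=x-x^*$. Then
$$F\ge\tfrac12\hat\mu\|u\|^2,\qquad u^T\nabla F\ge\max\{\hat\mu\|u\|^2,\ 2F/\sqrt\kappa\}. \tag{4}$$

*Proof:* Translate so that $x^*=0$. By (2), $g_i$ has no zero other than $0$, so $g_i(\xi)$ has the sign of $\xi$. Integrating $|(\sqrt{2h_i})'|\ge\sqrt\mu$ gives $h_i\ge\mu\xi^2/2$, and smoothness gives $h_i\le l\xi^2/2$. Hence
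$$\xi g_i\ge|\xi|\sqrt{2\mu h_i}\ge\max\{\mu\xi^2,\ 2h_i/\sqrt\kappa\}.$$
Sum over $i$, using $u^T\nabla F=x^Tg$ and $\|x\|\ge\lambda_2\|u\|$. □

## III. Distributed Inertial Algorithms in the Grid-Connected Mode

### A. Distributed Fixed Inertial Continuous Time Algorithm (DFICA)

We take DFICA from [1, Definition 2] and leave the friction $\theta>0$ free:
$$\ddot z+\theta\dot z+L\nabla\mathrm f(x)=0,\qquad x=Lz+x_0. \tag{5}$$
The vector field is globally Lipschitz, so every initial position and velocity determine a unique global solution. The energy $E=F(z)+\frac12\|\dot z\|^2$ satisfies $\dot E=-\theta\|\dot z\|^2$.

*Definition 1:* The settling time of a trajectory at accuracy $\delta$ is
$$T_\delta=\sup\{t\ge0:\ F(z(t))>\delta E(0)\},\qquad\sup\emptyset=0.$$

Put
$$\theta_{\rm g}=(\mu\sqrt l\,\sigma\varpi^2)^{1/3},\qquad \mathcal T_{\rm g}(\theta)=\frac{(\theta+\theta_{\rm g})^2}{\hat\mu\,\theta}.$$

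*Theorem 1:* Under Assumptions 1–3, every solution of DFICA (5) satisfies
$$F(z(t))\le E(t)\le 2^{\,1-t/(12\mathcal T_{\rm g}(\theta))}E(0).$$

*Proof:* See Appendix A. □

*Theorem 2:* There is an absolute constant $c>0$ with the following property. For all $0<\mu\le l$, $\theta>0$ and $0<\delta\le c$, there is an instance satisfying Assumptions 1–3, with $2/5\le\sigma\le\varpi\le4$, on which some solution of DFICA (5) has
$$T_\delta\ge c\,\mathcal T_{\rm g}(\theta)\ln(1/\delta).$$
The instance, including its size, may depend on $\mu$, $l$, $\theta$ and $\delta$.

*Proof:* See Examples 1 and 2 in Section V. □

*Remark 1:* The function $\mathcal T_{\rm g}$ is smallest at $\theta=\theta_{\rm g}$, where it equals $4\kappa^{2/3}\chi^{5/3}$ steps. For bounded $\chi$, the strongly convex tuning $\theta\asymp\sqrt{\hat\mu}$ gives order $\kappa^{5/6}$ instead. In this mode $F$ is $\hat\mu$-PL. Nevertheless, Theorem 2 excludes a bound $Ce^{-c\sqrt{\hat\mu}\,t}E(0)$ for every choice of constant friction.

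### B. Distributed Randomized Inertial Discrete Time Algorithm (DRIDA)

We keep the extrapolation and sufficient decrease steps of DFIDA, but draw the extrapolation length at random. This device comes from continuized methods [9], [11] and from [12]. Let $r_0,r_1,\ldots$ be independent exponential variables of mean one, generated by all agents from a common seed. Set
$$s=(2\hat l)^{-1/2},\qquad m=\lceil(\kappa\chi)^{2/5}\rceil.$$
Starting from given $z^0$ and $v^0$, DRIDA is
$$\begin{cases}
y^k=z^k+s\,r_kv^k,\\
G^k=L\nabla\mathrm f(Ly^k+x_0),\\
z^{k+1}=y^k-s^2G^k,\\
v^{k+1}=(1+1/m)^{-1}(v^k-sG^k),\\
x^{k+1}=Lz^{k+1}+x_0.
\end{cases} \tag{6}$$
Each iteration uses one local gradient and a fixed number of neighbor exchanges. Every $x^k$ meets the demand.

*Theorem 3:* Under Assumptions 1–3, DRIDA (6) satisfies
$$\mathbb E F(z^k)\le 2^{\,1-k/(122\,\kappa^{3/5}\chi^{8/5})}\Big(F(z^0)+\tfrac12\|v^0\|^2\Big).$$

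*Proof:* See Appendix B. □

*Remark 2:* The exponent is smaller than for DFICA because the sufficient decrease step removes additional energy where the gradient is large. We do not know whether $3/5$ is sharp. The proofs of Theorems 1 and 3 apply to every function $\sum_i h_i((Bz+x_0)_i)$ with $l$-smooth $h_i$ satisfying (2) and $B$ of full row rank. In that case $\sigma^2$ and $\varpi^2$ are the extreme eigenvalues of $BB^T$.

## IV. Distributed Inertial Dynamics in the Islanded Mode

Without grid agents, all time-averaged marginal costs can agree at a wrong price. The proof of Lemma 1 then fails, and the worst-case rate is slower. Put
$$\theta_{\rm is}=(\mu l)^{1/4}\lambda_2,\qquad\mathcal T_{\rm is}(\theta)=\frac{(\theta+\theta_{\rm is})^2}{\hat\mu\,\theta}.$$

*Theorem 4:* Under Assumptions 1, 2 and 4, every solution of DFICA (5) satisfies
$$F(z(t))\le(2+\theta^2/\hat\mu)\,e^{-t/(2\mathcal T_{\rm is}(\theta))}E(0).$$

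*Proof:* See Appendix C. □

*Theorem 5:* There is an absolute constant $c>0$ with the following property. For all $0<\mu\le l$ and $\theta>0$, there are $n$ and an instance with $L=I-\mathbf 1\mathbf 1^T/n$ satisfying Assumptions 1, 2 and 4, on which some solution of DFICA (5) has
$$T_\delta\ge c\,\mathcal T_{\rm is}(\theta)\qquad\text{for all }0<\delta\le c.$$

*Proof:* See Examples 1 and 3 in Section V. □

*Remark 3:* On complete graphs and at a small fixed accuracy, the best friction therefore needs between order $\kappa^{3/4}$ and order $\kappa^{3/4}\log(2\kappa)$ steps. The friction $(2-\sqrt2/2)\sqrt\mu\lambda_2$ of [1] needs order $\kappa$ steps.

*Remark 4:* Theorems 2 and 5 concern DFICA and bounds that are uniform in $n$. Their examples use nonzero initial velocities, and Example 2 uses costs with flat minima. They do not restrict methods that solve local problems exactly, and they are consistent with the local rates in [5].

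## V. Worst-Case Examples

Multiplying all costs by $\alpha^2$ and $\theta$ by $\alpha$ divides $T_\delta$, $\mathcal T_{\rm g}$ and $\mathcal T_{\rm is}$ by $\alpha$. We may therefore fix $l$. All examples have price $\Upsilon^*=0$ and $x_0=0$.

### Example 1: Quadratic Costs

Give two agents the cost $\mu\xi^2/2$ and opposite allocations $\pm y$. In the islanded mode, join them with weight $1/2$. In the grid-connected mode, join each to one common grid agent with weight $1$, so that $\sigma=1$ and $\varpi=3$.

In both cases $\mathcal Dy+\mu y=0$. Take $y(0)=1$ and $\dot y(0)=0$. If $\theta\ge2\sqrt\mu$, then $y(t)\ge e^{-2\mu t/\theta}$. Otherwise
$$y=e^{-\theta t/2}\Big(\cos\omega t+\frac{\theta}{2\omega}\sin\omega t\Big),\qquad\omega^2=\mu-\theta^2/4,$$
and every interval $[t_1/4,t_1]$ contains a time with $y^2\ge\frac12e^{-\theta t}$. Hence
$$T_\delta\ge c(1/\theta+\theta/\mu)\ln(1/\delta)\qquad(\delta\le1/4).$$

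This proves Theorems 2 and 5 when $\kappa$ is bounded by an absolute constant. It also proves them when $\theta$ is at least a constant multiple of $\theta_{\rm g}$ or $\theta_{\rm is}$, respectively.

### Example 2: A Relay in the Grid-Connected Mode

It remains to take $l=2$, $\mu=\varepsilon^2/2$ with $\varepsilon$ small, and $\theta\le\varepsilon^{2/3}$. In this range $\mathcal T_{\rm g}\le C\varepsilon^{-2/3}/\theta$.

Blocks of four coordinates will hold the energy in turn. Each block stores it as cost for a time at least $\varepsilon^{-2/3}/2$, and then passes on all but a fraction $O(\theta)$.

*1) The network.* Let
$$\rho=e^{\pi\theta/2},\qquad p=(1,1,-1,-1)^T,\qquad q=(\rho,-1,\rho^2,-\rho)^T,$$
$$\gamma=\frac{\sqrt\rho}{(1+\rho)\|p\|\|q\|}=\frac18+O(\theta).$$
Let $M$ be the symmetric block tridiagonal matrix with $N$ diagonal blocks $I_4$ and $M_{j,j+1}=-\gamma qp^T$.

At $\theta=0$ we have $p\perp q$ and $M=I-S/2$. Here $S$ exchanges the unit vector $q/2$ of block $j$ with the unit vector $p/2$ of block $j+1$, and vanishes on the orthogonal complement of these vectors. Thus $\|S\|_\infty\le2$, $\|S^2\|_\infty\le1$, and
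$$M^{1/2}=I-(1-\cos\tfrac{\pi}{12})S^2-(\sin\tfrac{\pi}{12})S,\qquad\|I-M^{1/2}\|_\infty<0.56.$$
For small $\theta$ we have $\|(I-M)^2\|_\infty\le1/2$. The binomial series then shows that $A=M^{1/2}$ is continuous in $\theta$ in this norm, uniformly in $N$. Hence $\|I-A\|_\infty\le3/5$ for small $\theta$. Also $A_{ii}\le\sqrt{M_{ii}}=1$.

We realize $A$ by the double cover of Gremban [13]. For each index $i$, create agents $i^+,i^-$ and a grid agent $i^0$, and add the following edges.

- If $i\ne k$ and $A_{ik}<0$, join $i^\pm$ to $k^\pm$ with weight $|A_{ik}|$.
- If $i\ne k$ and $A_{ik}>0$, join $i^\pm$ to $k^\mp$ with weight $A_{ik}$.
- Join $i^\pm$ to $i^0$ with weight $A_{ii}-\sum_{k\ne i}|A_{ik}|\in[2/5,1]$.

The graph is connected, and its weighted degrees are at most $2$, so $\varpi\le4$. If $u$ vanishes on the grid agents, then $u^TLu\ge\frac25\|u\|^2$, so $\sigma\ge2/5$.

On vectors with entries $\pm u_i$ at $i^\pm$ and $0$ at $i^0$, the Laplacian acts as $A$. Give $i^\pm$ the cost $h_i(\pm\xi)$. On this invariant subspace, (5) becomes $\mathcal Dx=-Mg(x)$. Put $\zeta=M^{-1}x$ and denote blocks by superscripts. Then
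$$\mathcal D\zeta=-g(x),\qquad\dot x^j=\dot\zeta^j-\gamma\,p\,q^T\dot\zeta^{j-1}-\gamma\,q\,p^T\dot\zeta^{j+1}. \tag{7}$$
While $g$ vanishes outside one block, each coordinate of that block obeys the scalar equation $\mathcal Dx_i=-g_i(x_i)$.

*2) The costs.* Each $h_i$ vanishes on an interval, called its *floor*. Below the floor is a *wall*, with restoring force $Ky$ at depth $y$, where $K=1+\theta^2/4$. In the scalar equation, a contact with entry speed $v$ has depth $ve^{-\theta t/2}\sin t$. It lasts time $\pi$ and multiplies $e^{\theta t}\dot x_i$ by $-\rho$.

Above the floor is a *ramp*. For unit entry speed, its restoring force at depth $y$ is
$$R(y)=\min\{Ky,\ \varepsilon+K(a-y)_+\}+(y-a-\varepsilon^{-1/3})_+.$$
The speed on reaching $y=a$, taken as zero if the motion turns earlier, is continuous in $a$. For small $\varepsilon$, the energy balance shows that it exceeds $0.3$ at $a=1.3$ and vanishes at $a=1.5$. Choose $a$ between these values so that it equals $\varepsilon^{1/3}$.

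On the *plateau* $y\ge a$, the outward deceleration lies in $[\varepsilon,2\varepsilon]$. The motion therefore stays there for a time at least $\varepsilon^{-2/3}/2$. It advances by at most $\varepsilon^{-1/3}/2$, with speed at most $\varepsilon^{1/3}$. Over the entire ramp contact,
$$\int\dot y^2\,dt=\int|\dot y|\,|dy|\le2a+1\le4, \tag{8}$$
so the exit speed is $1-O(\theta)$.

For entry speed $v$ we use the ramp $vR(y/v)$. The duration of the contact and its multiplier of $e^{\theta t}\dot x_i$ do not depend on $v$. An entry with speed at most $0.6v$ stays in the linear part, where the ramp acts as a wall.

These costs satisfy Assumption 2. Indeed, $R$ is $2$-Lipschitz, and (2) is clear on its first linear part. From there to $a+\varepsilon^{-1/3}$, we have $R\ge\varepsilon$ and $\int_0^yR\le1$. Beyond that point, $R^2-2\mu\int_0^yR$ increases. Rescaling by $v$ changes neither constant.

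*3) The passage of one block.* Fix a large absolute constant $H$, and then take $\varepsilon$ small. Below, $O(1)$ terms are independent of $H$, $N$ and $j$. Lengths are measured in units in which the current block has speed $1+O(H\theta)$. We first describe the intended motion, and check in part 5 that no other contact occurs.

Up to translation, the floors of block $j$ are
$$[0,4H],\qquad[0,6H],\qquad[0,3H],\qquad[0,4H].$$
Put $x^{\rm in}=(0,0,3H,4H)^T$ and $x^{\rm out}=(4H,0,3H,0)^T$. The passage starts from
$$x^j=x^{\rm in}+(H/2+O(1))\,p,\qquad\dot\zeta^j\in\mathbb R_{>0}\,p,\qquad\dot\zeta^k=0\ \ (k\ne j). \tag{9}$$
For $j=1$ this is the initial condition. The four coordinates move independently and make the following contacts.

| Coordinate | Contacts | Floor crossings from $x^{\rm in}$ to $x^{\rm out}$ |
|---|---|---|
| 1 | ramp, wall | 3 |
| 2 | ramp | 2 |
| 3 | wall, ramp, wall | 4 |
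| 4 | wall, ramp | 3 |

Scale each ramp to the speed of the listed entry. By the multipliers in part 2, after these contacts $e^{\theta t}\dot\zeta^j=\beta q$ exactly, for some $\beta>0$.

Each route has floor length $12H$, and all four ramp contacts last equally long. End the passage when coordinate 2 is at distance $H/2$ from its endpoint on its last crossing. The other three are then at distance $H/2+O(1)$ from theirs.

*4) The handover.* At that instant, (7) gives $e^{\theta t}\dot x^{j+1}=-\gamma\beta\|q\|^2p$, so the next block moves with speed close to $1/2$. Place its floors so that it is just reaching its corner $x^{\rm in}$. Its four simultaneous linear contacts produce
$$e^{\theta t}\dot\zeta^{j+1}=(1+\rho)\gamma\beta\|q\|^2p.$$
Use the resulting common value of $|\dot\zeta_i|$, which is $1+O(H\theta)$, as the length unit for that block. By the choice of $\gamma$, block $j$ now has
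$$e^{\theta t}\dot x^j=\beta q-(1+\rho)\gamma^2\|p\|^2\|q\|^2\beta q=\frac{\beta q}{1+\rho}.$$

After a further time $H+O(1)$, its coordinates reach their endpoints with speed close to $1/2$. Their linear contacts change $e^{\theta t}\dot\zeta^j$ by $-(1+\rho)\beta q/(1+\rho)$. Hence $\dot\zeta^j=0$ exactly.

The contacts of the two blocks do not overlap in time. Meanwhile block $j+1$ has moved parallel to $p$, and it is now in state (9). The $O(1)$ errors do not accumulate, since the discrepancies between coordinates arise only within the current passage.

*5) Absence of other contacts.* During a passage, define
$$\Phi=p^T(x^j-x^{\rm in}),\qquad\Psi=q^T(x^{\rm out}-x^j).$$
Let $\tilde x$ be the projection of $x^j$ onto the product of its floors. The ramp entry times differ by $O(H)$, and the entry speeds by $O(H\theta)$. Hence the four displacements along the plateaus differ by $O(H\varepsilon^{1/3})$ at all times. Since $p^T\mathbf 1=0$ and $q^T\mathbf 1=O(\theta)$, their common part contributes $O(\varepsilon^{1/3})$. Therefore
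$$\Phi=\|\tilde x-x^{\rm in}\|_1+O(1),\qquad\Psi=\|\tilde x-x^{\rm out}\|_1+O(1).$$
Both are at most $17H+O(1)$. The passage has three parts.

- Before the first listed contact, $\Phi$ increases strictly. Coordinates 1 and 2 give $\Psi\ge4H-O(1)$.
- From the first to the last listed contact, $\tilde x_2\ge3H-O(1)$. Hence $\Phi,\Psi\ge3H-O(1)$.
- After the last listed contact, $\Psi$ decreases strictly. Coordinates 1 and 2 give $\Phi\ge4H-O(1)$.

The initial value of $\Phi$ and the final value of $\Psi$ are both $2H+O(1)$. For large $H$, they are therefore strict minima.

By (7), each coordinate of block $j+1$ is at distance $\gamma(\Psi-\Psi_{\rm final})$ from the floor endpoint that it will first meet. This distance is positive until the handover, and it is at most $17H/8+O(1)$. Every floor has length at least $3H-O(1)$, so there is no early contact.

Likewise, coordinate $i$ of block $j-1$ has moved a further distance $\gamma|q_i|(\Phi-\Phi_{\rm initial})\ge0$ from the endpoint that it last met. The same upper bound applies.

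In the preceding handover, $\zeta^j$ moves parallel to $p$. In the following one, it moves parallel to $q$ except for a time $O(1)$. Since $p^Tq=O(\theta^2)$, block $j+1$ moves by $O(1)$ in the former, and block $j-1$ moves by $O(1)$ in the latter. Each is then at distance at least $H/4-O(1)$ from its floor endpoints. All more distant blocks are at rest by (7). The described motion is thus an exact solution.

*6) The settling time.* By (8), one passage and handover dissipate at most a fraction $C\theta$ of the energy. Each passage lasts at least $\varepsilon^{-2/3}/2$. It contains a time at which all four coordinates are on their plateaus, and then $F\ge E/2$. Thus
$$F(z(t))\ge\tfrac12e^{-C\theta N}E(0)\quad\text{at some }t\ge(N-1)\varepsilon^{-2/3}/2.$$
Taking $N=\lfloor\ln(1/(4\delta))/(C\theta)\rfloor$ proves Theorem 2. □

### Example 3: A Persistent Wrong Price in the Islanded Mode

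It remains to take $l=5$, $\mu=\varepsilon^2/2$ with $\varepsilon$ small, and $\theta\le\sqrt\varepsilon$. Put $T=1/(30\theta\varepsilon)$, so that $\mathcal T_{\rm is}\le CT$. For $L=I-\mathbf 1\mathbf 1^T/n$, any functions satisfying
$$\mathcal Dx_i+g_i(x_i)=\varepsilon,\qquad\sum_ix_i=0 \tag{10}$$
solve (5) with $z=x$. Agents will leave a costly positive allocation one after another. Their long negative excursions balance the agents that are still waiting.

*1) One agent.* Let $a=2-\varepsilon$, $h(\xi)=\int_0^\xi g$, and
$$g(\xi)=\begin{cases}\varepsilon^2\xi,&\xi\le0,\\ \xi,&0\le\xi\le1,\\ \varepsilon+|\xi-a|,&\xi\ge1.\end{cases}$$
Condition (2) is clear for $\xi\le1$. On $[1,a]$ we have $g\ge\varepsilon$ and $h\le1$, and beyond $a$ the function $g^2-2\mu h$ increases.

Let $X$ solve $\mathcal DX+g(X)=\varepsilon$, with $X(t)=a-(a-3/2)e^{\nu t}$ for $t\le0$, where $\nu>0$ and $\nu^2+\theta\nu=1$. The quantity
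$$U=\tfrac12\dot X^2+h(X)-\varepsilon X$$
decreases at rate $\theta\dot X^2$ from $U(-\infty)=1-2\varepsilon+\varepsilon^2/2$, and it is at least $-\varepsilon^2/2$. Consequently
$$-1/\varepsilon\le X<a,\qquad|\dot X|\le\sqrt2,\qquad\theta\int_{\mathbb R}\dot X^2\le1.$$

On a negative excursion, $\dot X+\theta X$ increases at rate at least $\varepsilon$, between values in $[-\sqrt2,\sqrt2]$. Such an excursion therefore lasts at most $3/\varepsilon$, and $|\dot X+\theta X|\le2$ at all times. Multiplying the equation by $X$ and integrating over a negative excursion gives
$$\varepsilon\int|X|\le\int\dot X^2=\int(\varepsilon|X|+\varepsilon^2X^2)\le2\varepsilon\int|X|. \tag{11}$$

Let $T_1$ be the first end of a negative excursion at which $U\le2/5$. Before $T_1$, the initial descent and each positive excursion have $\int\dot X^2\le4\sqrt2<6$. Each therefore reaches zero with speed at least $3/4$. For small $\varepsilon$, the following negative excursion has $\int\dot X^2\ge6$.

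It follows that $T_1$ is finite and is preceded by at most $1/(6\theta)$ negative excursions. These account for at least half of the loss $U(-\infty)-U(T_1)\ge1/2$. By (11),
$$\int_0^{T_1}(-X)_+\ge\frac1{8\theta\varepsilon}.$$

After $k$ negative excursions, $U\le U(-\infty)-6k\theta$. The restoring force above $1$ is then $a-X\ge\sqrt{12k\theta}$. Integrating the equation shows that the next positive excursion spends at most $(k\theta)^{-1/2}$ above $1$. It spends at most $8$ in $[0,1]$, where the equation is a linear oscillator with frequency close to one.

Summing over $k$, the time with $X>0$ in $[0,T_1]$ is at most $C/\theta$. For small $\varepsilon$ we obtain
$$\int_0^{T_1}X\le-3T,\qquad T_1\le16T,\qquad X(t)<1\ \ (t\ge T_1). \tag{12}$$
The last inequality holds because $U\le2/5<h(1)-\varepsilon$.

*2) Balancing the demand.* For $0\le t\le T$, put
$$b(t)=-\frac1T\int_{t-T}^{t+T_1}X.$$
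By (11) and (12), $b(0)\ge1$ and $b\le30$. Moreover,
$$T\dot b=X(t-T)-X(t+T_1)\in[\tfrac12,\ 2+1/\varepsilon].$$
The bounds $|\dot X+\theta X|\le2$ and $|g(X)|\le1$ give
$$|\mathcal Db|\le4/T\le\varepsilon/4,\qquad\Big|\frac d{dt}\mathcal Db\Big|\le2/T\le4\dot b.$$

Take a large even $N$. For each integer $k$ with $-N<k\le NT_1/T$, create an agent with cost $h$ and trajectory $X(t+kT/N)$. Add $N$ balancing agents with the common trajectory
$$b_N(t)=-\frac1N\sum_kX(t+kT/N).$$
The allocations sum to zero. As $N\to\infty$, these Riemann sums converge to $b$ in $C^2[0,T]$. Their third derivatives converge in $L^\infty$, because $\dddot X$ is piecewise smooth with finitely many jumps on compact intervals. For large $N$, therefore,
$$\tfrac12\le b_N\le31,\qquad0<\dot b_N\le1,\qquad|\mathcal Db_N|\le\varepsilon/2,\qquad\Big|\frac d{dt}\mathcal Db_N\Big|\le5\dot b_N\ \text{ a.e.}$$

Define the balancing agents' marginal cost by
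$$g_b(b_N(t))=\varepsilon-\mathcal Db_N(t).$$
Extend it by keeping $g_b(\xi)/\xi$ constant on each side of $b_N([0,T])$. Then $g_b$ is $5$-Lipschitz and $g_b(\xi)/\xi\in[\varepsilon/62,3\varepsilon]$. Its PL constant is at least $c\varepsilon\ge\mu$. Assumptions 2 and 4 hold with $x^*=0$, and (10) holds on $[0,T]$.

*3) The settling time.* There are at most $18N$ agents, each with initial energy at most $1$. At time $T/2$, the $N/2$ agents with $k\le-N/2$ still have allocation at least $3/2$, and so cost at least $1/2$. Hence $F(z(T/2))\ge E(0)/72$. This proves Theorem 5. □

## VI. Conclusion

For RAP with smooth agentwise PL costs, inertia retains part of its acceleration, but it needs more friction than in the strongly convex case. For bounded network condition number and arbitrarily many agents, the optimal exponent of $\kappa$ for DFICA is $2/3$ in the grid-connected mode and $3/4$ in the islanded mode. In the grid-connected mode, DRIDA achieves $3/5$ in expectation. Three questions remain open: whether $3/5$ is sharp, whether the logarithm in the islanded bound is necessary, and what the exponents are for a fixed number of agents.

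## Appendix A: Proof of Theorem 1

Write $v=\dot z$, $G=\nabla F(z)$ and $E_0=E(0)$. The energy identity gives $\int_0^\infty\|v\|^2\le E_0/\theta$. Almost everywhere,
$$\frac d{dt}(G^Tv+\theta F)\le\hat l\|v\|^2-\|G\|^2.$$
Since $|G^Tv|\le\sqrt{\hat l}\,E$, integration gives
$$\int_0^\infty\|G\|^2\le(\sqrt{\hat l}+\theta)^2E_0/\theta.$$

We now average the gradient along the trajectory, an idea used for finding stationary points in [11], [14]. By (5), its average over $[t,t+\tau]$ is
$$\bar G(t)=\frac{v(t)-v(t+\tau)}\tau-\frac\theta\tau\int_t^{t+\tau}v.$$
Hence $\int_0^\infty\|\bar G\|^2\le(2/\tau+\theta)^2E_0/\theta$. Apply Lemma 1 on each window, integrate over $t$, and use the Cauchy–Schwarz inequality:
$$\int_0^\infty E\le\frac{E_0}\theta\left[\frac{(2/\tau+\theta)^2}{2\hat\mu}+\chi\tau(\sqrt{\hat l}+\theta)+\frac12\right].$$

Choose $\tau=1/(\theta+\theta_{\rm g})$. We have $\theta_{\rm g}^3=\hat\mu\chi\sqrt{\hat l}$ and $\hat\mu\le\theta_{\rm g}^2\le\hat l$. The three terms in brackets are thus at most $9/2$, $1$ and $1/2$ times $(\theta+\theta_{\rm g})^2/\hat\mu$. Therefore $\int_0^\infty E\le6\mathcal T_{\rm g}E_0$.

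Since $E$ is nonincreasing, $E(12\mathcal T_{\rm g})\le E_0/2$. The system is autonomous, so this estimate can be iterated. □

## Appendix B: Proof of Theorem 3

For an exponential variable $r$ of mean one and a continuous $\varphi$ of polynomial growth, Fubini's theorem gives
$$\mathbb E\int_0^r\varphi(t)\,dt=\mathbb E\varphi(r). \tag{13}$$
Conditioning on $(z^k,v^k)$, we obtain
$$\mathbb E[F(y^k)-F(z^k)]=s\,\mathbb E[(v^k)^TG^k].$$
Smoothness gives $F(z^{k+1})\le F(y^k)-\frac34\|sG^k\|^2$.

Let $\mathcal E_k=\mathbb E[F(z^k)+\frac12\|v^k\|^2]$. Expanding $(1+1/m)^2\|v^{k+1}\|^2=\|v^k-sG^k\|^2$ yields
$$\mathcal E_{k+1}\le\mathcal E_k-\tfrac14\mathbb E\|sG^k\|^2-\tfrac1m\mathbb E\|v^{k+1}\|^2.$$
Consequently
$$\sum_{k\ge0}\mathbb E\|sG^k\|^2\le4\mathcal E_0,\qquad\sum_{k\ge0}\mathbb E\|v^k\|^2\le3m\mathcal E_0. \tag{14}$$

Apply Lemma 1 to the polygon $z^k,y^k,z^{k+1},\ldots,z^{k+m}$, with $\bar G^k=\frac1m\sum_{j=k}^{k+m-1}G^j$. The velocity update gives
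$$s\bar G^k=\frac{v^k-v^{k+m}}m-\frac1{m^2}\sum_{j=k+1}^{k+m}v^j.$$
By Minkowski's inequality and (14), $\sum_k\mathbb E\|s\bar G^k\|^2\le27\mathcal E_0/m$. The first terms of (3) therefore have total expectation at most $27\kappa\chi^2\mathcal E_0/m$.

By (13), the expected arclength integral of $\|\nabla F\|$ along $[z^j,y^j]$ equals $\mathbb E[\|v^j\|\,\|sG^j\|]$. Along $[y^j,z^{j+1}]$, the integral is at most $\frac32\|sG^j\|^2$. By (14), these expectations sum to at most
$$(\sqrt{12m}+6)\mathcal E_0\le10\sqrt m\,\mathcal E_0.$$
Each segment belongs to at most $m$ polygons. Adding the kinetic terms, whose sum is at most $3m\mathcal E_0/2$, we get
$$\sum_{k\ge0}\mathcal E_k\le\Big(\frac{27\kappa\chi^2}m+12\chi m^{3/2}\Big)\mathcal E_0\le61\,\kappa^{3/5}\chi^{8/5}\mathcal E_0.$$
Since $\mathcal E_k$ is nonincreasing, it halves within $\lfloor122\kappa^{3/5}\chi^{8/5}\rfloor$ iterations. The same argument applies from every starting index. □

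## Appendix C: Proof of Theorem 4

Let $u(t)$ be as in Lemma 2. Then $\mathcal Du=-\nabla F$ and $\|\dot u\|\le\|\dot z\|$. Put $W=u^T\nabla F$, and take the standard heavy-ball Lyapunov function
$$V=F+\frac12\Big\|\dot u+\frac\theta2u\Big\|^2+\frac{\theta^2}8\|u\|^2.$$
Differentiation gives $\dot V=-\frac\theta2(\|\dot u\|^2+W)$. By (4),
$$V\le F+\|\dot u\|^2+\tfrac38\theta^2\|u\|^2\le\Big(\sqrt\kappa+\frac{\theta^2}{\hat\mu}\Big)(\|\dot u\|^2+W).$$
Since $\theta_{\rm is}^2=\hat\mu\sqrt\kappa$, this gives $\dot V\le-V/(2\mathcal T_{\rm is})$. Finally, $F\le V$, and (4) gives $V(0)\le(2+\theta^2/\hat\mu)E(0)$. □
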